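# A Short Proof of the Optimal Lower Bound for Estimating Entropy with PMF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an algorithm may draw samples from an unknown distribution $p$ on $[n]$ and may ask for the probability $p[x]$ of any point. Caferov, Kaya, O'Donnell and Say proved that estimating the Shannon entropy of $p$ to within $\pm\Delta$ takes $\Omega(\log^2 n/\Delta^2)$ queries when $\Delta\ge n^{-.4999}$. We give a short, self-contained proof. It needs no concentration inequality and no reduction from coin testing, and its only probability estimate is a one-line bound on the central binomial coefficient. It covers CDF queries and gives the optimal error, $\Omega(\log(n/q)/\sqrt q)$, for every budget $1\le q\le n/6$. We also reprove their $\Theta(n^{1-1/\alpha})$ bound for Rényi entropy of order $\alpha>1$ and correct its dependence on large $\Delta$.

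## 1 Introduction

How much access to an unknown distribution is needed to measure its randomness? For a distribution $p$ on $[n]=\{1,\dots,n\}$, the usual measure is the *Shannon entropy* $H(p)=\sum_x p[x]\log(1/p[x])$, with logarithms in base 2. If only independent samples are available, a small constant additive error costs $\Theta(n/\log n)$ samples [VV11, WY16].

The cost drops sharply in the *SAMP+PMF model* [KMR+94, BDKR05]. Here a SAMP query produces a fresh sample from $p$, and a PMF query at $x$ reveals $p[x]$. Canonne and Rubinfeld [CR14] also consider CDF queries, which reveal $\sum_{y\le x}p[y]$.

We call a randomized, adaptive algorithm a *$(q,\Delta)$-estimator* for a quantity $F$ if, for every $p$ on $[n]$, it makes at most $q$ queries and with probability at least $2/3$ outputs a number within $\Delta$ of $F(p)$. All lower bounds below allow all three kinds of query. The upper bounds use only SAMP and PMF.

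### 1.1 Results, and Comparison with Prior Work

Multiplicative estimation of entropy in this model was studied in [BDKR05, GMV06]. For additive error, Canonne and Rubinfeld [CR14] gave an upper bound of $O(\log^2(n/\Delta)/\Delta^2)$ queries, and a lower bound of $\Omega(\log n)$ for constant $\Delta$. Caferov, Kaya, O'Donnell and Say [CKOS15] closed the gap with the following theorem (see also the thesis [Jaf16]). Our purpose is to simplify its proof.

**First main theorem.** *There is an absolute constant $c>0$ such that, for all large $n$ and all $\Delta\ge n^{-.4999}$, every $(q,\Delta)$-estimator for $H$ with $q\ge1$ has $q\ge c\log^2 n/\Delta^2$.*

*Remark 1.* The condition $q\ge1$ is automatic when $\Delta<\frac12\log n$. An algorithm without queries behaves identically on a point mass and on the uniform distribution, whose entropies differ by $\log n$. For $\Delta\ge\frac12\log n$ the constant answer $\frac12\log n$ is always correct, so the statement in [CKOS15] must also be read with $q\ge1$ there.

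In the samples-only model, a bound of $\Omega(\log^2 n/\Delta^2)$ follows by comparing two fixed distributions [WY16]. That argument is unavailable here, since one PMF query separates any two fixed distributions. The only earlier proof of the theorem that we know is that of [CKOS15], which adapts a reduction from [CR14]. It builds a distribution out of $n^{.999999}$ blocks, with one coin toss per block. It then compares the ensemble given by a fair coin with the ensemble given by a slightly biased coin. Two Chernoff bounds show that their entropies concentrate around separated values. Finally, the known $\Omega(1/\lambda^2)$ lower bound for detecting a bias $\lambda$ is invoked.

We keep the block distributions of [CKOS15], and the observation from [CR14, CKOS15] that a query exposes only one block. What changes is the source of hardness. Against an algorithm with $q$ queries we use just $3q$ blocks, all decided by fair coins. With so few blocks the entropy *fluctuates*, and the fluctuation due to the $2q$ unexposed blocks already gives the lower bound. The second ensemble, both Chernoff bounds and the coin-testing theorem therefore drop out. Examining the unread bits at a leaf of a decision tree is a folklore technique, familiar from lower bounds for majority. The contribution here is to see that, with this number of blocks, nothing else is required.

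The second main result of [CKOS15] concerns the *Rényi entropy* $H_\alpha(p)=\frac1{1-\alpha}\log\sum_x p[x]^\alpha$. We prove it in the following form.

**Second main theorem.** *Fix real numbers $\alpha>1$ and $\Delta_0>0$. For $\Delta_0\le\Delta<\frac12\log n$, the query complexity of estimating $H_\alpha$ to within $\pm\Delta$ is $\Theta\big((n/4^\Delta)^{1-1/\alpha}\big)$, with constants depending only on $\alpha$ and $\Delta_0$.*

This agrees with the bound $\Theta(n^{1-1/\alpha}/2^\Delta)$ stated in [CKOS15] for every constant $\Delta$, and throughout the range if $\alpha=2$. For $\alpha\ne2$ the two expressions are different powers of $n$ at $\Delta=\frac14\log n$, so the earlier formula cannot hold uniformly in $\Delta$.[^1]

[^1]: We refer to the version of [CKOS15] whose abstract contains this formula. We recall, but have not confirmed, another version with the separate bounds $\Omega(n^{1-1/\alpha}/2^{2\Delta})$ and $O(n^{1-1/\alpha}/(1-2^{(1-\alpha)\Delta})^2)$. Those are consistent with Section 3.

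## 2 Lower Bound for Estimating Shannon Entropy

**Theorem 2.** *If $1\le q\le n/3$, then every $(q,\Delta)$-estimator for $H$ satisfies*
$$\Delta\ \ge\ \frac{\log\lfloor n/(3q)\rfloor}{50\sqrt q}.$$

*Proof.* Put $M=3q$ and $K=\lfloor n/M\rfloor$. We may assume $K\ge2$. Cut the first $MK$ points of $[n]$ into $M$ consecutive blocks of length $K$. For $b\in\{0,1\}^M$, let $p_b$ give mass $1/M$ to each block. The mass of block $j$ is spread evenly if $b_j=1$, and sits on the block's first point if $b_j=0$. Then
$$H(p_b)=\log M+\frac{\log K}{M}\,(b_1+\dots+b_M). \tag{1}$$

Any query to $p_b$ can be answered by reading at most one bit of $b$. The PMF and CDF values inside block $j$ depend only on $b_j$, and those beyond the last block are constant. For a SAMP query, draw a uniform pair $(j,k)\in[M]\times[K]$, and return the $k$th point of block $j$ if $b_j=1$ and its first point otherwise.

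Let $b$ be uniformly random. By averaging, we can fix the estimator's coins and the pairs $(j,k)$ so that it still succeeds with probability at least $2/3$ over $b$. It is now a deterministic decision tree reading at most $q$ bits of $b$. Add dummy reads so that every path reads exactly $q$ distinct bits.

Condition on reaching any one leaf. This fixes the output and $q$ bits of $b$, while the other $2q$ bits remain independent and fair. By (1), the output is correct for at most $1+2\Delta M/\log K$ values of their sum. Each value has probability at most
$$\binom{2q}{q}4^{-q}=\prod_{i=1}^q\frac{2i-1}{2i}\le\prod_{i=1}^q\sqrt{\frac{2i-1}{2i+1}}=\frac1{\sqrt{2q+1}},$$
where we used $(2i)^2\ge(2i-1)(2i+1)$. Averaging over the leaves gives
$$\frac23\ \le\ \frac{1+6q\Delta/\log K}{\sqrt{2q+1}}\ \le\ \frac1{\sqrt3}+3\sqrt2\,\frac{\Delta\sqrt q}{\log K}. \tag{2}$$
The theorem follows, since $(2/3-1/\sqrt3)/(3\sqrt2)>1/50$. $\square$

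*Proof of the first main theorem.* We may assume $q\le\log^2 n/\Delta^2$, so $q\le n^{.9998}\log^2 n$. For large $n$ this gives $\lfloor n/(3q)\rfloor\ge n^{.0001}$, and Theorem 2 yields $q\ge(.0001/50)^2\log^2 n/\Delta^2$. $\square$

*Remark 3.* As in [CKOS15], the bound survives the promise $H(p)=\Theta(\log n)$. Let $r=\lfloor\sqrt{n/M}\rfloor$. Spread the mass of block $j$ evenly over its first $r^2$ points if $b_j=1$, and over its first $r$ points if $b_j=0$. Then
$$H(p_b)=\log(Mr)+\frac{\log r}{M}\sum_j b_j\ \ge\ \tfrac12\log n-1,$$
and the same proof applies with $\log r\ge\frac12\log K-1$ in place of $\log K$.

## 3 Estimating Rényi Entropy

Throughout this section $\alpha>1$ is real, $0<\Delta<\frac12\log n$, and $N=(n/4^\Delta)^{1-1/\alpha}$. Thus $1\le N\le n$. For the lower bound we again fit the number of blocks to the query budget.

**Theorem 4.** *Every $(q,\Delta)$-estimator for $H_\alpha$ has $q\ge N/8$.*

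*Proof.* The argument of Remark 1 gives $q\ge1$, and we may assume $4q\le n$. Use the distributions $p_b$ from Theorem 2, now with $M=4q$ and $K=\lfloor n/M\rfloor$. Let $b$ be the all-ones string, and let $b'$ have a single zero in a uniformly random position. Then $p_b$ is uniform on $MK\ge n/2$ points, and $p_{b'}$ has a point of mass $1/M$. Hence
$$H_\alpha(p_b)\ge\log(n/2),\qquad H_\alpha(p_{b'})\le\frac{\alpha}{\alpha-1}\log M.$$

Run the estimator on both inputs with the same coins and the same pairs $(j,k)$. The runs agree unless the run on $b$ reads the position of the zero, which has probability at most $q/M=1/4$. Since $\frac13+\frac13+\frac14<1$, with positive probability a single output is correct for both inputs. Therefore $\log(n/2)-\frac\alpha{\alpha-1}\log M\le2\Delta$, which gives $4q=M\ge N/2$. $\square$

For the upper bound we use the moment estimator of [CKOS15], with a cutoff added for inputs of high entropy. Related moment inequalities appear in [AOST15], and entropy-dependent bounds for the samples-only model appear in [OS17].

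**Lemma 5.** *Let $\varepsilon=\min(\Delta,1)$ and $\eta=1-2^{(1-\alpha)\varepsilon}$. Then $O(N/\eta^2)$ queries suffice to estimate $H_\alpha$ to within $\pm\Delta$.*

*Proof.* Put
$$h=\log n-2\Delta+2\varepsilon,\qquad \tau=2^{(1-\alpha)h},\qquad \mu=\sum_xp[x]^\alpha,\qquad \nu=\max(\mu,\tau).$$
Let $Y$ be the average of $p[X]^{\alpha-1}$ over $s=\lceil3\eta^{-2}\tau^{-1/\alpha}\rceil$ samples $X$. Since $\tau^{-1/\alpha}\le4N$, this takes $2s=O(N/\eta^2)$ queries. We have $\mathbf E[Y]=\mu$, and $\max_x p[x]\le\mu^{1/\alpha}$ gives
$$s\,\mathbf{Var}[Y]\le\sum_xp[x]^{2\alpha-1}\le\mu^{2-1/\alpha}\le\nu^2\tau^{-1/\alpha}.$$

By Chebyshev's inequality, $|Y-\mu|\le\eta\nu$ with probability at least $2/3$. Assume this event. Then $\max(Y,\tau)/\nu$ lies between $1-\eta$ and $1+\eta\le(1-\eta)^{-1}$. Consequently
$$G=\tfrac1{1-\alpha}\log\max(Y,\tau)$$
is within $\varepsilon$ of $\frac1{1-\alpha}\log\nu=\min(H_\alpha(p),h)$.

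If $G<h-\varepsilon$, output $G$. This is correct because the minimum must then equal $H_\alpha(p)$. Otherwise output $\log n-\Delta$. This is correct because then $\log n-2\Delta=h-2\varepsilon\le H_\alpha(p)\le\log n$. $\square$

When $\Delta\ge\Delta_0$, the number $\eta$ is bounded below in terms of $\alpha$ and $\Delta_0$. So Theorem 4 and Lemma 5 prove the second main theorem.

## 4 Concluding Remarks

The short proof loses only a constant factor. Appendix A gives an estimator matching Theorem 2, so for $4\le q\le n/6$ the best possible error with $q$ queries is
$$\Theta\!\left(\frac{\log(n/q)}{\sqrt q}\right).$$
In particular, at $\Delta=\log n/\sqrt n$ it suffices to make $O(n(\log\log n/\log n)^2)=o(\log^2n/\Delta^2)$ queries. The exponent $.4999$ in the first main theorem can be replaced by any constant below $1/2$, with the same proof, but not by $1/2$.

The argument also recovers the support-size lower bound of [CR14, CKOS15]. In the proof of Theorem 2, the support of $p_b$ has size $M+(K-1)\sum_jb_j$. If $1\le q\le n/6$, then $K\ge2$, so $n/M<K+1\le3(K-1)$. An estimate with tolerance $\pm\epsilon n$ is therefore correct for at most $1+18q\epsilon$ values of the sum. Thus (2) holds with $3\epsilon$ in place of $\Delta/\log K$, and $\epsilon\ge1/(150\sqrt q)$.

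## Appendix A

The following estimator shows that Theorem 2 is sharp. Neither main theorem depends on it. It averages log-probabilities as in [BDKR05, CR14], after a standard variance-reduction step in which points seen in a preliminary sample are accounted for exactly.

**Proposition 6.** *For every integer $1\le s\le n$, there is a $(4s,\Delta)$-estimator for $H$ with $\Delta=\sqrt{3/s}\,(\log(n/s)+2)$.*

*Proof.* All sums run over the support of $p$. Let $L=\log(n/s)$ and $g(x)=\log(np[x])$, so that $H(p)=\log n-\sum_xp[x]g(x)$. Draw $s$ samples and let $S$ be the set of points seen. Draw $s$ further samples $X_1,\dots,X_s$, query the mass of every sampled point, and output
$$Z=\log n-\sum_{x\in S}p[x]g(x)-\frac1s\sum_{i:\,X_i\notin S}g(X_i).$$
Given $S$, this has mean $H(p)$ and variance at most $\frac1s\sum_{x\notin S}p[x]g(x)^2$. Since $\Pr[x\notin S]\le e^{-sp[x]}$,
$$s\,\mathbf E\big[(Z-H(p))^2\big]\le\sum_xp[x]\,e^{-sp[x]}g(x)^2.$$

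Each point with $np[x]\le1$ contributes at most $2/n$, because $u\log^2u\le2$ on $(0,1]$. For any other point, put $t=sp[x]$. Then $0<g(x)=L+\log t\le L+t$, so $e^{-t/2}g(x)\le L+1$, and the point contributes at most $p[x](L+1)^2$. The sum is therefore at most $2+(L+1)^2\le(L+2)^2$. Markov's inequality completes the proof. $\square$
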